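# Causal Posterior Sampling Beyond the Square Root: Optimal Bayesian Regret with Partial Graph Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal posterior sampling (C-PSRL) learns a factored Markov decision process when only some edges of its causal graph are known. Mutti et al. (2024) bounded its Bayesian regret over $K$ episodes at the rate $\sqrt K$. Their bound contains a term that is exponential in the number $d$ of candidate parents of a state variable. We show that the same algorithm, under the same prior, achieves a faster rate. If the state variables take $N$ values, the leading term of its regret is $\tilde O(d^{N/(N+1)}K^{1/(N+1)})$, up to factors polynomial in the horizon, the number of state variables and the size of one conditional probability table. The complete bound holds for every $K$ and every known reward function, and it is at most quadratic in $d$. We also prove that no algorithm can improve the leading term in $K$ or in $d$, apart from logarithms.

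## 1 Introduction

Posterior sampling (Thompson, 1933) explores by acting optimally in a model drawn from the agent's current belief. Its version for reinforcement learning, PSRL (Strens, 2000; Osband et al., 2013), is attractive because domain knowledge can be placed in the prior. Mutti et al. (2024) proposed to supply that knowledge as a partial causal graph. Their algorithm, C-PSRL, draws a completion of the graph and then draws transition probabilities that factor according to it.

Consider a problem with horizon $H$, $d_Y$ state variables and $d_X$ state-action variables, each with $N$ values. Suppose that every state variable has at most $Z$ parents, of which $\eta$ are known. The main theorem of Mutti et al. bounds the Bayesian regret of C-PSRL by

$$\tilde O\Big(\big(H^{5/2}N^{1+Z/2}d_Y+\sqrt{H\,2^{d_X-\eta}}\big)\sqrt K\Big).\tag{1}$$

Their motivating application, the choice of a medical treatment, suggests that this is pessimistic. Suppose that it is unclear whether a drug affects blood pressure. If it does, the prior draws the responses with and without the drug independently, so they will usually differ enough to be told apart quickly. The edge is hard to detect only when two independent draws nearly coincide. The cost of learning the graph should therefore depend on the probability of such a coincidence, which plays no part in (1).

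We make this reasoning rigorous and show that it gives the right rate. Our contributions are:

- A Bayesian regret bound of order $K^{1/(N+1)}$ for C-PSRL, which is polynomial in $H$, $d_X$ and $N^Z$ with exponents that do not depend on $Z$ (Section 4);
- A bound of order $K^{1/3}$ when the rewards are also unknown (Section 4.1);
- A lower bound for all algorithms that matches the leading term in $K$ and in $d_X-\eta$ (Section 5).

## 2 Problem formulation

We recall the model of Mutti et al. (2024), first the environment (Section 2.1) and then the learning problem (Section 2.2).

**Notation.** We write $[n]=\{1,\dots,n\}$, and $x[I]$ for the restriction of a vector $x$ to the coordinates in $I$. The letter $C$ denotes an absolute constant that may change from line to line. Appendix A lists the other symbols.

### 2.1 Causal graphs and factored MDPs

A state $s$ consists of $d_Y$ variables. Variable $j$ takes $N_j$ values, where $2\le m\le N_j\le N$. The main case is $m=N$. An action $a$ consists of further variables with at most $N$ values each. A pair $x=(s,a)$ has $d_X$ coordinates and ranges over a product set $\mathcal X$.

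A causal graph, or *factorization*, $z$ assigns a parent set $z_j\subseteq[d_X]$ to each state variable. Fixing the value of $x[z_j]$ defines a subset $u\subseteq\mathcal X$, which we call a *cell* of variable $j$. A factored MDP (FMDP) $\mathcal F=(z,p)$ assigns to each cell a distribution $p_j(\cdot\mid u)$ on $[N_j]$, called its *row*. We write $p_j(\cdot\mid x)$ for the row of the cell that contains $x$. The transition model is

$$p(s'\mid x)=\prod_{j=1}^{d_Y}p_j(s'[j]\mid x).$$

An episode is a trajectory $x_1,\dots,x_H$ with $H\ge2$, whose first state has a known distribution $\mu$. Its return is $G=\sum_{h=1}^HR(x_h)$, where $R:\mathcal X\to[0,1]$ is any known function. Unknown rewards are treated in Section 4.1. The value $V_{\mathcal F}(\pi)$ of a non-stationary Markov policy $\pi$ is its expected return in $\mathcal F$.

### 2.2 Learning with a partial causal graph prior

The agent is given some parents $z_{0,j}$ of each variable and a degree of sparseness $Z\le d_X$. The degree of prior knowledge is an integer $\eta<Z$ with $\eta\le\min_j|z_{0,j}|$. We set

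$$d=d_X-\eta,\qquad \mathcal Z=\{z:\ z_{0,j}\subseteq z_j\text{ and }|z_j|\le Z\text{ for all }j\}.$$

The true model $\mathcal F_*$ is drawn in two stages. Its factorization comes from a *hyper-prior* $P_0$ on $\mathcal Z$. Given the factorization, its rows are independent and $\mathrm{Dirichlet}(1,\dots,1)$, that is, uniform on the simplex. With a uniform $P_0$, this is the prior of Mutti et al. (2024, Appendix B). We allow any $P_0$.

**Definition 1 (Bayesian regret).** If an algorithm plays the policies $\pi_1,\dots,\pi_K$, then

$$\mathcal{BR}(K)=\mathbb E\sum_{k=1}^K\Big(\max_\pi V_{\mathcal F_*}(\pi)-V_{\mathcal F_*}(\pi_k)\Big).$$

## 3 Causal PSRL

Let $\mathcal H_k$ be the data collected before episode $k$. We study the following algorithm.

> **Algorithm 1: C-PSRL (Mutti et al., 2024).** For $k=1,\dots,K$:
> 1. Draw a factorization $z^k$ from its posterior given $\mathcal H_k$.
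> 2. Draw each row from its Dirichlet posterior given $z^k$ and $\mathcal H_k$. Call the resulting model $\mathcal F_k$.
> 3. Run an optimal policy $\pi_k$ of $\mathcal F_k$ for one episode.

**Exact posteriors.** The updates follow Bayes' rule. In particular, observing $y$ in a row with Dirichlet parameters $\alpha$ multiplies the weight of the factorization by $\alpha_y/\sum_{y'}\alpha_{y'}$. Hence $\mathcal F_*$ and $\mathcal F_k$ are independent and identically distributed given $\mathcal H_k$. We use two consequences: the two models can be exchanged without changing their joint law with $\mathcal H_k$, and the marginal law of $\mathcal F_k$ is the prior.

**Planning.** As in the original work, planning is exact and we do not consider its computational cost. The planner returns a deterministic policy and breaks ties by any fixed measurable rule.

## 4 Regret analysis of C-PSRL

Let $\iota=Z\log(2HKd_XN)$. In our bounds, $\tilde O$ hides powers of $\iota$.

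**Theorem 4.1.** *For every hyper-prior, reward function, initial distribution and $K\ge1$, C-PSRL satisfies*

$$\mathcal{BR}(K)\le C\iota^4H^3\left[d_Y^2N^{2Z+3}+d_YN^{Z+3(Z-\eta)+3}\Big(d^{\frac m{m+1}}K^{\frac1{m+1}}+d^2K^{\frac2{3(m+1)}}\Big)\right].$$

*In particular, if all state variables take $N$ values, the rate in $K$ is $\tilde O(K^{1/(N+1)})$.*

The proof is in Appendix C and does not use (1). It has three steps.

**Step 1.** We pair a cell of the sampled model with a cell of the true model when their rows are very close. Errors on paired cells act as a small perturbation of the true rows under the true graph. A perturbation can change the ranking of two policies only if their values have different gradients. We show that, for a typical draw from the prior, a difference in gradients forces a quadratic gap in value. As a result, these errors enter the regret through their *squares*, and they contribute only the first term of the bound.

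**Step 2.** The other errors enter linearly, so we count the transitions at which the error exceeds a level $\gamma$. Inside one true cell, almost all past data lie in sampled cells whose rows are within $\gamma$ of the true row. Unless the sampled model contains an unlikely cluster of rows, there are at most six such cells. A polynomial of degree two then separates the current point from all of them. This reduces the count to a linear problem of dimension $O(d^2N^2)$, whatever the value of $Z$. If there are at most two such cells, degree one suffices.

**Step 3.** Two independent rows are $\delta$-close with probability of order $\delta^{m-1}$. Leaving these coincidences unresolved costs about $K\delta^m$, while Step 2 charges about $d/\delta$ for the errors above $\delta$. Balancing the two gives the leading term.

### 4.1 Discussion of the Bayesian regret

**Comparison with the earlier bound.** Take $m=N$. The exponent of $K$ drops from $1/2$ to $1/(N+1)\le1/3$. The factor $2^{d/2}$ is replaced by a polynomial of degree at most two, and the number of candidate parent sets does not appear in any term. Prior knowledge retains an exponential benefit, since raising $\eta$ by one divides the second term by at least $N^3$.

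For fixed $N$ and $Z$, Theorem 4.1 and the trivial bound $HK$ imply (1) for all $H,d_Y,d$ and $K$. Indeed, weighted geometric means give

$$\min\{HK,H^3d_Y^2\}\le H^2d_Y\sqrt K,\qquad \min\{HK,H^3d_Yd^2K^{1/3}\}\le H^{5/2}d_Yd^{3/2}\sqrt K,$$

and $Ad^{3/2}\le C(A\log^{3/2}(2A)+2^{d/2})$ for all $A\ge1$. Our power of $N^Z$ is larger than that in (1). When $N^Z$ is large, (1) can therefore be the smaller expression until $K$ exceeds a fixed polynomial in $H$, $d_Y$ and $N^Z$.

**Unknown rewards.** Suppose that the reward is the average of $d_Y$ observed Bernoulli variables, which are drawn independently of each other and of the next state. The mean of the $j$-th variable depends on $x[z_j]$, and these means have independent uniform priors. Suppose also that the agent sees the state that follows its last action.

**Corollary 4.2.** *In this setting, C-PSRL with sampled reward means satisfies*

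$$\mathcal{BR}(K)=\tilde O\big(H^3d_Y^2N^{2Z+3}+H^3d_Yd_X^2N^{Z+3(Z-\eta)+3}K^{1/3}\big).$$

*Proof.* Store the Bernoulli outcomes as $d_Y$ additional binary state variables, initially zero, and pay their average one step later. The reward is now known, the horizon is $H+1$, and $d_X$ and $d_Y$ at most double. The hyper-prior ties the parents of the new variables to those of the old ones, which Theorem 4.1 allows. Apply the theorem with $m=2$. ∎

**Other priors on the rows.** The uniform distribution is used only in Lemmas C.4 and C.5, whose estimates integrate over at most six rows at a time. Suppose instead that the rows are independent given $z$, with densities at most $\varrho$ times the uniform density. Then Theorem 4.1 holds with an additional factor $\varrho^6$. This covers all Dirichlet priors with parameters at least one.

## 5 C-PSRL attains the optimal rate

The balance in Step 3 is unavoidable. We show this on a problem where the only question about the graph is whether some action variable influences the state.

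**Theorem 5.1.** *Let $N\ge2$, $d\ge1$ and $K\ge d(8d)^{N+1}$. There is a problem with one $N$-valued state variable, $d$ binary action variables, $H=Z=2$ and $\eta=1$ on which every algorithm satisfies*

$$\mathcal{BR}(K)\ge\frac{1}{2^{N+13}N}\;d^{\frac N{N+1}}K^{\frac1{N+1}}.$$

*For $d=1$, the hyper-prior of this problem is uniform.*

The proof is in Appendix B. As is usual for bounds that hold uniformly over a class, the hard reward function depends on $K$.

On these problems, Theorems 4.1 and 5.1 agree up to logarithms and factors depending only on $N$, provided that also $K\ge d^{3(N+2)}$. The case $d=1$ shows that, under the prior of Mutti et al., one uncertain edge already forces the exponent $1/(N+1)$.

## 6 Related work

We discuss earlier regret bounds and then the origins of our tools.

**Posterior sampling.** The closest work is Mutti et al. (2024), to whom the problem, the prior and the algorithm are due. Their analysis builds on Hong et al. (2022), who pay an additive term of order $\sqrt{LK}$ for a mixture prior with $L$ components. Osband and Van Roy (2014) obtain a $\sqrt K$ bound for a known factorization. Goo and Hong (2026) prove the minimax rate $\tilde O(\sqrt{SAH^3K})$ for tabular PSRL under arbitrary priors. Here the number $SA$ of state-action pairs is exponential in $d_X$. Zhang et al. (2022) place a hierarchical prior on whether actions affect transitions, as our hard instance does, and give a $\sqrt K$ upper bound. We know of no earlier rate below $\sqrt K$ for an unknown factorization that holds uniformly over rewards.

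**Factored MDPs.** Tian et al. (2020) and Chen et al. (2021) give worst-case bounds of order $\sqrt K$ for known graphs. For unknown graphs and average reward, Rosenberg and Mansour (2021) obtain square-root regret multiplied by $\binom{d_X}{Z}$, and they ask whether this factor is needed. Theorem 4.1 shows that it is not needed on average over the prior in the episodic setting. It makes no claim about the worst case.

**Fast Bayesian rates.** For bandits with independent smooth priors, Lai (1987) identified the asymptotic rate $\log^2K$. Atsidakou et al. (2023) proved finite-time bounds of this order for optimistic algorithms. Both integrate an inverse gap over the prior, and Step 1 follows that plan. Their results do not cover our hierarchical prior, under which two state-action pairs can share a row with positive probability. Theorem 5.1 shows that this feature changes the rate.

**Techniques.** Transferring a confidence set to the sampled model is due to Osband et al. (2013). The quadratic gap in Step 1 plays the role of a margin condition (Mammen and Tsybakov, 1999). Deriving it from randomness in the model is related to the winner gaps of Beier and Vöcking (2004) and the generic optimality conditions of Bolte et al. (2011). Step 2 is an eluder-type argument (Russo and Van Roy, 2013). It combines the elliptical potential lemma (Abbasi-Yadkori et al., 2011) with the real analogue of the dual distance of Reed–Muller codes (MacWilliams and Sloane, 1977).

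## 7 Conclusion

Under the prior for which it was designed, C-PSRL has Bayesian regret $\tilde O(K^{1/(N+1)})$ for every known reward function, and the exponent is optimal. The cost of the unknown edges is polynomial in the number of candidate parents and is governed by near-coincidences between rows.

We do not claim that our powers of $H$, $d_Y$ and $N^Z$ are tight, nor that $1/3$ is the best exponent when the rewards are entirely random. Misspecified priors are also outside the scope of our analysis.

---

## Appendix A. List of symbols

| Symbol | Meaning |
|---|---|
| $Q=N^Z$ | Bound on the number of cells of one variable |
| $J=N^{Z-\eta}$ | Bound on the number of cells with given values of the known parents |
| $T=HK$ | Bound on the number of transitions |
| $\beta=12N\iota$ | Confidence parameter |
| $\epsilon_0=1/(2Hd_Y)$ | Relative accuracy required of matched rows |
| $\Gamma$ | $d^{m/(m+1)}K^{1/(m+1)}+d^2K^{2/(3m+3)}$ |
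| $\operatorname{Hel}(p,q)$ | Hellinger distance $\lVert\sqrt p-\sqrt q\rVert_2\le\sqrt2$ |
| $\mathbb P^\sigma_{\mathcal F},\ \mathbb E^\sigma_{\mathcal F}$ | Law and expectation for one episode of policy $\sigma$ in $\mathcal F$ |

We use the standard inequalities $\mathrm{TV}\le\operatorname{Hel}$ and $\operatorname{Hel}^2\le\mathrm{KL}\le\chi^2$.

## Appendix B. Lower bound

We prove Theorem 5.1.

**The instance.** Let $\epsilon=\frac14(d/K)^{1/(N+1)}$, so that $\epsilon\le1/(32d)$. The initial state $s_1$ is fixed. Actions are vectors $a\in\{0,1\}^d$, and $|a|$ is the number of ones. The reward is

$$R(s,a)=\tfrac12\mathbf 1\{s=1\}+\epsilon(d-|a|)\in[0,1].$$

The state variable is known to be its own parent. With probability $1/2$ it has no other parent. For each $i\in[d]$, with probability $1/(2d)$, it also has the parent $a[i]$.

An episode reveals one draw from $p(\cdot\mid s_1,a)$, where $a$ is the first action. Its regret is at least the suboptimality of $a$ for the objective $\frac12p(1\mid s_1,a)-\epsilon|a|$. Let $T_i$ count the episodes whose first action has $a[i]=1$.

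If there is no additional parent, all actions share one uniform row $q$. We write $\mathbb P_q$ for the law of the interaction in this case. The regret is then at least $\epsilon\sum_i\mathbb E_qT_i$. If $a[i]$ is a parent, the values $a[i]=0$ and $a[i]=1$ have independent uniform rows $q$ and $q'$. We write $\mathbb P_{i,q,q'}$ for the corresponding law.

**Nearly coincident rows.** Let $\mathcal U$ consist of the rows $q$ with $q_y=\frac1{2N}+\frac12w_y$, where $w$ is a distribution with $w_1\le\frac12$. This set has probability at least $2^{-N}$, and its elements satisfy $q_1\le\frac12$.

For $q\in\mathcal U$, let $\mathcal U'(q)$ consist of the rows $q'=(1-16\epsilon)q+16\epsilon w$, where $w$ is a distribution with $w_1\ge\frac34$. This set has probability $(4\epsilon)^{N-1}$. Its elements have entries at least $1/(4N)$, and

$$q'_1-q_1\ge4\epsilon,\qquad \mathrm{KL}(q\Vert q')\le4N\lVert q-q'\rVert_2^2\le2^{11}N\epsilon^2.$$

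Under $\mathbb P_{i,q,q'}$, every episode with $a[i]=0$ therefore has regret at least $\epsilon$.

**Change of measure.** Let $\tau=1/(2^{14}N\epsilon^2)$, which is at most $K/8$. Fix $q\in\mathcal U$ and $i\in[d]$.

If $\mathbb E_qT_i>\tau$, the $i$-th term of the regret under $\mathbb P_q$, weighted by its hyper-prior mass, is at least $\epsilon\tau/2=1/(2^{15}N\epsilon)$.

Otherwise, Markov's inequality gives $\mathbb P_q(T_i\ge K/2)\le1/4$. For every $q'\in\mathcal U'(q)$, the chain rule gives

$$\mathrm{KL}(\mathbb P_q\Vert\mathbb P_{i,q,q'})=\mathbb E_q[T_i]\,\mathrm{KL}(q\Vert q')\le1/8.$$

By Pinsker's inequality, $\mathbb P_{i,q,q'}(T_i<K/2)\ge1/2$, so the regret in this model is at least $\epsilon K/4$. After weighting, these models contribute at least

$$\frac1{2d}(4\epsilon)^{N-1}\frac{\epsilon K}4=\frac1{128\epsilon}.$$

In both cases the pair $(q,i)$ contributes at least $1/(2^{15}N\epsilon)$. Summing over $i$ and integrating over $\mathcal U$ gives $\mathcal{BR}(K)\ge d/(2^{N+15}N\epsilon)$, which is the claim. ∎

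## Appendix C. Regret analysis

We prove Theorem 4.1. Section C.1 splits the regret into two main terms, which Sections C.2 and C.3 bound. These sections rely on the lemmas of Sections C.4 and C.5, whose proofs use only the definitions given here.

All policies below are deterministic, so there are finitely many. All rows have positive entries, which is true almost surely. A *step* is a pair $(k,h)$ with $h<H$, and an episode *visits* $w\subseteq\mathcal X$ if $x_h\in w$ for some $h<H$. Given a history, $n(w)$ is the number of its steps in $w$. We write $n_k(w)$ for the count in $\mathcal H_k$.

Two cells of variable $j$ in the same model are *siblings* if they agree on the known parents $z_{0,j}$. A class of siblings has at most $J$ members. The cells of one model that meet a given cell of another model, for the same $j$, are all siblings.

### C.1 Bayesian regret decomposition

**Matching two models.** Fix a history and two models $\mathcal F=(z,p)$ and $\mathcal F'=(z',p')$. A *link* is a triple $c=(j,u,v)$, where $u$ and $v$ are intersecting cells of variable $j$ in $\mathcal F$ and $\mathcal F'$ respectively. Its error is

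$$e_c=\operatorname{Hel}\big(p_j(\cdot\mid u),p'_j(\cdot\mid v)\big).$$

For each $x$ and $j$, exactly one link has $x\in u\cap v$. We denote its error by $e_j(x)$.

**Definition 2.** A link $c=(j,u,v)$ is *matched* if

- **(M1)** $e_j(x)>e_c$ for every $x$ that lies in exactly one of $u$ and $v$;
- **(M2)** $\big|\log\big(p'_j(y\mid v)/p_j(y\mid u)\big)\big|\le\epsilon_0$ for every $y$;
- **(M3)** $e_c^2\,(1+\max\{n(u),n(v)\})\le3\beta$.

The definition is symmetric in the two models. By (M1), each cell belongs to at most one matched link. We say that $x$ is matched for $j$ if its link is, and we put

$$b(x)=\sum_je_j(x)\mathbf 1\{x\text{ is not matched for }j\}.$$

For $\mathcal E\in\{\mathcal F,\mathcal F'\}$ and a policy $\sigma$, define

$$W_{\mathcal E}(\sigma)=\sum_{c\text{ matched}}e_c^2\;\mathbb P^\sigma_{\mathcal E}(\text{visit }u\cap v),\qquad B_{\mathcal E}(\sigma)=\mathbb E^\sigma_{\mathcal E}\sum_{h<H}b(x_h).$$

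**The condition number of a model.** For an entry $(j,u,y)$ of $\mathcal F$, let

$$\omega_{j,u}(\sigma)=\mathbb P^\sigma_{\mathcal F}(\text{visit }u),$$

$$g_{j,u,y}(\sigma)=\mathbb E^\sigma_{\mathcal F}\Big[G\sum_{h<H}\mathbf 1\{x_h\in u\}\big(\mathbf 1\{s_{h+1}[j]=y\}-p_j(y\mid u)\big)\Big].$$

Let $\Lambda_{j,u,y}$ be the least $\lambda\ge0$ such that, for every policy $\pi$ optimal in $\mathcal F$ and every policy $\sigma$,

$$\big(g_{j,u,y}(\sigma)-g_{j,u,y}(\pi)\big)^2\le\lambda\,p_j(y\mid u)\Big(\omega_{j,u}(\pi)+\omega_{j,u}(\sigma)+\frac1K\Big)\big(V_{\mathcal F}(\pi)-V_{\mathcal F}(\sigma)\big).\tag{2}$$

It is infinite if no such $\lambda$ exists. Set $\Lambda(\mathcal F)=H^2+\sum_{j,u,y}\Lambda_{j,u,y}$.

**Proposition C.1.** *Let $\pi$ and $\pi'$ be optimal in $\mathcal F$ and $\mathcal F'$ respectively. Put*

$$\Sigma=V_{\mathcal F}(\pi)-V_{\mathcal F}(\pi')+V_{\mathcal F'}(\pi')-V_{\mathcal F'}(\pi),$$

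$$W=W_{\mathcal F}(\pi')+W_{\mathcal F'}(\pi),\qquad B=B_{\mathcal F}(\pi')+B_{\mathcal F'}(\pi).$$

*Then*

$$\Sigma\le C\min\{\Lambda(\mathcal F),\Lambda(\mathcal F')\}\Big(W+\frac{d_YQ}K\Big)+CH^2B.$$

*Proof.* By symmetry, it suffices to prove the bound with $\Lambda(\mathcal F)$, which we may assume finite. Sums over $c=(j,u,v)$ run over matched links. We abbreviate $\omega_c=\omega_{j,u}$ and $g_{c,y}=g_{j,u,y}$. Let

$$\xi_{c,y}=\frac{p'_j(y\mid v)}{p_j(y\mid u)}-1,\qquad \chi_c^2=\sum_yp_j(y\mid u)\,\xi_{c,y}^2.$$

The identity $(p'-p)^2/p=(\sqrt{p'}-\sqrt p)^2(1+\sqrt{p'/p})^2$ and (M2) give

$$|\xi_{c,y}|\le\frac1{Hd_Y},\qquad e_c\le\chi_c\le\frac1{Hd_Y},\qquad \chi_c^2\le6e_c^2.\tag{3}$$

In parts (i) to (iii), $\sigma$ is any policy and $\mathcal E$ is either of the two models.

*(i) Moving to a common graph.* Define $\tilde{\mathcal F}=(z,\tilde p)$ from $\mathcal F$ by replacing $p_j(\cdot\mid u)$ with $p'_j(\cdot\mid v)$ for every matched link. By (M2),

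$$\mathbb P^\sigma_{\tilde{\mathcal F}}\le\exp(Hd_Y\epsilon_0)\,\mathbb P^\sigma_{\mathcal F}\le2\,\mathbb P^\sigma_{\mathcal F}.$$

If $x$ is matched for $j$, then $\tilde p_j(\cdot\mid x)=p'_j(\cdot\mid x)$. If not, (M1) shows that $\tilde p_j(\cdot\mid x)$ is within Hellinger distance $e_j(x)$ of $p_j(\cdot\mid x)$, hence within $2e_j(x)$ of $p'_j(\cdot\mid x)$. The transition laws of $\tilde{\mathcal F}$ and $\mathcal F'$ at $x$ are thus within total variation $2b(x)$.

Couple the two processes until they first differ. They differ with probability at most $2\,\mathbb E\sum_{h<H}b(x_h)$, where the expectation may be taken under either process. For both choices of $\mathcal E$ we obtain

$$|V_{\mathcal F'}(\sigma)-V_{\tilde{\mathcal F}}(\sigma)|\le4HB_{\mathcal E}(\sigma).\tag{4}$$

*(ii) Linearizing.* Let $L$ be the likelihood ratio of $\mathbb P^\sigma_{\tilde{\mathcal F}}$ to $\mathbb P^\sigma_{\mathcal F}$, and let

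$$S_c=\sum_{h<H}\mathbf 1\{x_h\in u\}\,\xi_{c,s_{h+1}[j]},\qquad S=\sum_cS_c.$$

By (3), $|S|\le1$. Since $L$ is the product of the corresponding factors $1+\xi$, we have $L\le\exp(S)\le1+S+S^2$.

Under $\mathbb P^\sigma_{\mathcal F}$, the summands of $S$ are orthogonal martingale differences. Hence $L-1-S$ has mean zero and $\mathbb E^\sigma_{\mathcal F}S^2\le H\sum_c\chi_c^2\omega_c(\sigma)$. As $0\le G\le H$,

$$\big|\mathbb E^\sigma_{\mathcal F}[G(L-1-S)]\big|\le H\,\mathbb E^\sigma_{\mathcal F}(L-1-S)_+\le H\,\mathbb E^\sigma_{\mathcal F}S^2.$$

Put $D_c(\sigma)=\mathbb E^\sigma_{\mathcal F}[GS_c]$. We have shown that

$$\Big|V_{\tilde{\mathcal F}}(\sigma)-V_{\mathcal F}(\sigma)-\sum_cD_c(\sigma)\Big|\le6H^2\sum_ce_c^2\,\omega_c(\sigma).\tag{5}$$

Moreover, $\sum_yp_j(y\mid u)\xi_{c,y}=0$ and $\sum_yp_j(y\mid u)|\xi_{c,y}|\le\chi_c$. Therefore

$$D_c(\sigma)=\sum_y\xi_{c,y}\,g_{c,y}(\sigma),\qquad|D_c(\sigma)|\le H^2\chi_c\,\omega_c(\sigma).\tag{6}$$

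*(iii) Changing measure.* We claim that there are numbers $r_c\ge0$ with

$$\omega_c(\sigma)\le2\,\mathbb P^\sigma_{\mathcal E}(\text{visit }u\cap v)+r_c,\qquad\sum_ce_cr_c\le4B_{\mathcal E}(\sigma).\tag{7}$$

Define a sub-probability measure $\kappa$ on trajectories by running $\sigma$ with the factor $p_j(\cdot\mid x)$ when $x$ is matched for $j$, and with $\min\{p_j(\cdot\mid x),p'_j(\cdot\mid x)\}$ otherwise. Then $\kappa\le\mathbb P^\sigma_{\mathcal F}$, and $\kappa\le2\mathbb P^\sigma_{\mathcal F'}$ by (M2). The same inequalities hold for the process run only up to time $h$.

The fraction of mass lost at $x$ is at most $b(x)$. Thus the nonnegative measure $\mathbb P^\sigma_{\mathcal F}-\kappa$ has total mass at most $2B_{\mathcal E}(\sigma)$. The first inequality in (7) holds with

$$r_c=\kappa(\text{visit }u\setminus v)+(\mathbb P^\sigma_{\mathcal F}-\kappa)(\text{visit }u).$$

Points of $u\setminus v$ are not matched for $j$. So on every trajectory, (M1) and (3) give respectively

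$$\sum_ce_c\mathbf 1\{\text{visit }u\setminus v\}\le\sum_{h<H}b(x_h),\qquad\sum_ce_c\mathbf 1\{\text{visit }u\}\le1.$$

Integrating the first against $\kappa$ and the second against $\mathbb P^\sigma_{\mathcal F}-\kappa$ proves (7).

*(iv) Using the condition number.* Add the inequalities (7) for $(\sigma,\mathcal E)=(\pi',\mathcal F)$ and $(\pi,\mathcal F')$. This gives nonnegative numbers $a_c$ and $r_c$ with

$$\omega_c(\pi)+\omega_c(\pi')\le a_c+r_c,\qquad\sum_ce_c^2a_c=2W,\qquad\sum_ce_cr_c\le4B.$$

Since $\Sigma=(V_{\mathcal F'}-V_{\mathcal F})(\pi')-(V_{\mathcal F'}-V_{\mathcal F})(\pi)$, inequalities (4) and (5) yield

$$\Sigma\le\sum_c|D_c(\pi')-D_c(\pi)|+CH^2(W+B).$$

By (6) and (3), the links with $r_c>a_c$ contribute at most $CH^2B$ to the sum. For the remaining links, use the identity in (6), then (2) with $V_{\mathcal F}(\pi)-V_{\mathcal F}(\pi')\le\Sigma$, and then Cauchy–Schwarz over $(c,y)$. Their contribution is at most

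$$\Big(\Sigma\,\Lambda(\mathcal F)\sum_c\chi_c^2\big(2a_c+\tfrac1K\big)\Big)^{1/2}\le\frac\Sigma2+\frac{\Lambda(\mathcal F)}2\Big(24W+\frac{d_YQ}K\Big).$$

Rearranging and using $\Lambda(\mathcal F)\ge H^2$ completes the proof. ∎

**From two models to the regret.** A model has at most $M=d_YQN$ entries. By Lemma C.4, each satisfies $\mathbb P(\Lambda_{j,u,y}>\lambda\mid z)\le\alpha/\lambda$ with $\alpha=CH^3N\iota$. Define

$$\bar\Lambda(\mathcal F)=H^2+\sum_{j,u,y}\min\{\Lambda_{j,u,y},\alpha MK\}.$$

A union bound and integration of the tail show that, under the prior,

$$\mathbb P(\bar\Lambda\ne\Lambda)\le\frac1K,\qquad\mathbb E\bar\Lambda\le H^2+\alpha M(1+\log(MK))\le CH^3d_YQN^2\iota^2.\tag{8}$$

In episode $k$, apply Proposition C.1 to $\mathcal F_*$, $\mathcal F_k$ and $\mathcal H_k$, with the policies $\pi_*$ and $\pi_k$ that the planner returns for the two models. The quantities $\Sigma$, $W$ and $B$ now depend on $k$. By exchangeability, $\mathbb E\Sigma$ is twice the expected regret of the episode.

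With probability at most $2/K$, one of the two models has $\bar\Lambda\ne\Lambda$, and then we use $\Sigma\le2H$. Otherwise,

$$\min\{\Lambda(\mathcal F_*),\Lambda(\mathcal F_k)\}\,W\le\bar\Lambda(\mathcal F_*)W_{\mathcal F_*}(\pi_k)+\bar\Lambda(\mathcal F_k)W_{\mathcal F_k}(\pi_*).$$

The two terms on the right have the same expectation by exchangeability, and so do the two terms of $B$. Summing over episodes gives

$$\mathcal{BR}(K)\le C\,\mathbb E\Big[\bar\Lambda(\mathcal F_*)\Big(d_YQ+\sum_kW_{\mathcal F_*}(\pi_k)\Big)\Big]+CH^2\,\mathbb E\sum_kB_{\mathcal F_*}(\pi_k)+2H.\tag{9}$$

Every quantity in (9) concerns the policy actually played in the true environment.

### C.2 Upper bounding the first term

Given $\mathcal F_*$, $\mathcal F_k$ and $\mathcal H_k$, the quantity $W_{\mathcal F_*}(\pi_k)$ is the conditional mean of

$$\sum_{c\text{ matched}}e_c^2\,\mathbf 1\{\text{episode }k\text{ visits }u\cap v\}.$$

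By (M3), this sum is at most

$$\sum_{j,u}\frac{3\beta}{1+n_k(u)}\mathbf 1\{\text{episode }k\text{ visits }u\},$$

where $u$ runs over the cells of $\mathcal F_*$. These cells do not change with $k$. The $i$-th episode that visits $u$ starts with $n_k(u)\ge i-1$. The sum over $k$ is therefore at most $3\beta d_YQ(1+\log K)$ on every realization. By (8), the first term of (9) is at most

$$C\iota^4H^3d_Y^2Q^2N^3.\tag{10}$$

### C.3 Upper bounding the second term

Fix a variable $j$. The *error* of step $(k,h)$ is $e_j(x_{k,h})$, computed between $\mathcal F_*$ and $\mathcal F_k$. Let $U_j$ be the expected sum of the errors over the steps that are not matched for $j$. Then $\mathbb E\sum_kB_{\mathcal F_*}(\pi_k)=\sum_jU_j$.

Call episode $k$ *accurate* if

$$n_k(u\cap v)\,e_c^2\le\beta\quad\text{for every link }c=(j,u,v).\tag{11}$$

By Lemma C.3, an episode is inaccurate with probability at most $2/T$. Such episodes contribute at most $3$ to $U_j$.

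Call a model *$(r,\gamma)$-crowded* if some cell of variable $j$ has $r$ other siblings whose rows are within Hellinger distance $2\gamma$ of its own. Both $\mathcal F_*$ and $\mathcal F_k$ have the prior as their marginal law. By Lemma C.5 and a union bound, each is $(r,\gamma)$-crowded with probability at most

$$QJ^r(8\gamma)^{r(m-1)}.\tag{12}$$

**Counting large errors.** Let $\mathcal N(\gamma)$ be the number of steps in accurate episodes whose error exceeds $\gamma$.

**Proposition C.2.** *For $(\ell,r)\in\{(1,2),(2,6)\}$ and every $\gamma>0$,*

$$\mathbb E\,\mathcal N(\gamma)\le CQ(dN)^\ell\iota\Big(H+\frac{J\beta}{\gamma^2}\Big)+TQJ^r(8\gamma)^{r(m-1)}.$$

*Proof.* By (12), the second term accounts for the episodes in which $\mathcal F_k$ is $(r,\gamma)$-crowded. We count the other steps on each realization, separately in each true cell $u$.

Let $\psi(x)$ be the vector formed by the constant $1$ and the indicators $\mathbf 1\{x[i]\ne y\}$ for $i\notin z_{0,j}$ and $y\in[N]$. Put $\phi(x)=\psi(x)^{\otimes\ell}$. This is a binary vector of dimension $D\le(1+dN)^\ell$.

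Consider a step to be counted, at a point $x\in u$ in episode $k$. Among the cells of $\mathcal F_k$ that meet $u$, call one *near* if its row is within $\gamma$ of the true row of $u$. Since $\mathcal F_k$ is not crowded, there are at most $r$ near cells. None of them contains $x$.

For each near cell, choose a coordinate in $z_j^k$ on which it disagrees with $x$. Let $I$ be the set of chosen coordinates. It is disjoint from $z_{0,j}$, because the near cells meet $u$. The map

$$x'\mapsto(\mathbf 1\{x'[i]\ne x[i]\})_{i\in I}$$

sends $x$ to the origin and each near cell to a single nonzero point. By Lemma C.7, there is a vector $w$ with $\lVert w\rVert_1\le C$ such that $\langle w,\phi(x)\rangle=1$ and $\langle w,\phi(\cdot)\rangle$ vanishes on all near cells.

Let $A=\mathrm{Id}+\sum\phi(x')\phi(x')^\top$, where the sum is over all earlier steps in $u$, including those of the current episode. By (11), at most $J\beta/\gamma^2$ steps of previous episodes lie in $u$ but outside the near cells. The current episode has at most $H$ steps. Hence $w^\top Aw\le C(H+J\beta/\gamma^2)$. Cauchy–Schwarz gives $1\le(w^\top Aw)\,\phi(x)^\top A^{-1}\phi(x)$, and so

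$$1\le C\Big(H+\frac{J\beta}{\gamma^2}\Big)\min\{1,\phi(x)^\top A^{-1}\phi(x)\}.$$

Each step in $u$ multiplies $\det A$ by $1+\phi^\top A^{-1}\phi$. The final determinant is at most $(1+T)^D$, since the final trace is at most $D(1+T)$. As $\min\{1,t\}\le2\log(1+t)$, the minima sum to at most $2D\log(1+T)$ over all steps in $u$. Summing over the at most $Q$ true cells proves the claim. ∎

**Classifying unmatched steps.** Fix $\rho\in(0,1]$ and let $\delta=\rho^3/8$. Consider an unmatched step of an accurate episode, with link $(j,u,v)$ and error $e$. We claim that it is of at least one of four types:

- **(a)** (M3) holds and (M2) fails;
- **(b)** $e>\delta$;
- **(c)** $e\le\delta$, and $\mathcal F_*$ or $\mathcal F_k$ is $(1,\delta)$-crowded;
- **(d)** $e\le\delta$ and $n_k(u)<2J\beta/\delta^2$.

Suppose that it is not of type (b), (c) or (d). In both models, distinct siblings then have rows more than $2\delta$ apart. Every other link involving $u$ or $v$ therefore has error greater than $\delta\ge e$, which is (M1). Applying (11) to those links gives

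$$\max\{n_k(u),n_k(v)\}\le n_k(u\cap v)+J\beta/\delta^2.$$

Since $n_k(u)\ge2J\beta/\delta^2$, we get $n_k(u\cap v)\ge J\beta/\delta^2\ge1$. Hence $1+\max\{n_k(u),n_k(v)\}\le3n_k(u\cap v)$, and (11) implies (M3). The step is unmatched, so (M2) fails and it is of type (a).

We now bound the expected total error of each type.

*Type (a).* Let $p_{\min}$ be the smallest entry of the true row of $u$. If $e\le\epsilon_0\sqrt{p_{\min}}/4$, every entry satisfies $|\sqrt{p'/p}-1|\le\epsilon_0/4$, which implies (M2). So $e$ exceeds this threshold, and (M3) gives

$$e\le\frac{8Hd_Ye^2}{\sqrt{p_{\min}}}\le\frac{24Hd_Y\beta}{\sqrt{p_{\min}}\,(1+n_k(u))}.$$

The $i$-th step in $u$ has $n_k(u)\ge i-H$. Bound the first $H$ errors in $u$ by $\sqrt2$ and sum the harmonic series for the rest. Lemma C.5 gives $\mathbb E[p_{\min}^{-1/2}\mid z]\le2N$. The total over all true cells is at most $CHd_YQN^2\iota^2$.

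*Type (b).* The total error is at most $\int_0^{\sqrt2}\mathcal N(\max\{\gamma,\delta\})\,\mathrm d\gamma$. On $[0,\rho^2/8]$, apply Proposition C.2 with $\ell=1$. This part has expectation at most

$$CQdN\iota\,(H+J\beta\rho^{-3})+TQJ^2\rho^{4m-2}.$$

On $[\rho^2/8,\sqrt2]$, use $\mathcal N(\gamma)\le\mathcal N(\min\{\gamma,\rho/8\})$ and apply the proposition with $\ell=2$. This part has expectation at most

$$CQd^2N^2\iota\,(H+J\beta\rho^{-2})+2TQJ^6\rho^{6m-6}.$$

*Type (c).* By (12), the total is at most $2T\delta\,QJ(8\delta)^{m-1}\le TQJ\rho^{3m}$.

*Type (d).* Each true cell contains at most $H+2J\beta/\delta^2$ such steps. The total is at most $Q(H+16J\beta\rho^{-3})$.

**Choosing the threshold.** Since $m\ge2$, both $4m-2$ and $6m-6$ are at least $3m$. Adding the four types gives

$$U_j\le C\iota^2Q\Big[Hd_YN^2+Hd^2N^2+JN^3\big(d\rho^{-3}+d^2\rho^{-2}\big)+HKJ^6\rho^{3m}\Big].$$

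Take $\rho^3=J^{-2}\min\{1,d/K\}^{1/(m+1)}$. Then each of $d^2$, $d\rho^{-3}$, $d^2\rho^{-2}$ and $KJ^6\rho^{3m}$ is at most $J^2\Gamma$. Therefore

$$U_j\le C\iota^2HQ\big(d_YN^2+J^3N^3\Gamma\big).\tag{13}$$

Substituting (10) and (13) into (9) yields

$$\mathcal{BR}(K)\le C\iota^4H^3\big(d_Y^2Q^2N^3+d_YQJ^3N^3\Gamma\big),$$

which is Theorem 4.1. ∎

### C.4 High probability confidence widths

**Lemma C.3.** *For each $j$ and $k$, condition (11) fails with probability at most $2/T$.*

*Proof.* Call a subset of $\mathcal X$ a *subcube* if it is obtained by fixing at most $2Z$ coordinates. There are at most $(1+d_XN)^{2Z}$ subcubes. For a subcube $w$ with $n_k(w)\ge1$, let $\hat p_w$ be the empirical distribution of the next value of variable $j$ over the steps of $\mathcal H_k$ in $w$. Say that a model *fits* $\mathcal H_k$ if

$$n_k(w)\operatorname{Hel}^2\big(\hat p_w,p_j(\cdot\mid u)\big)\le\beta/4$$

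whenever such a subcube $w$ is contained in one of its cells $u$.

Given $\mathcal F_*$, the outcomes of successive visits to a fixed $w\subseteq u$ can be read from an i.i.d. sequence with law $p_j(\cdot\mid u)$. For the empirical distribution $\hat p$ of $n$ i.i.d. draws from a law $p$ on at most $N$ symbols, the method of types (Cover and Thomas, 2006, Theorem 11.2.1) gives

$$\mathbb P\big(n\,\mathrm{KL}(\hat p\Vert p)>t\big)\le(n+1)^N\exp(-t).$$

Take a union bound over $w$ and $n\le T$. Then $\mathcal F_*$ fails to fit with probability at most

$$(1+d_XN)^{2Z}\,T(T+1)^N\exp(-3N\iota)\le1/T.$$

By exchangeability, the same bound holds for $\mathcal F_k$. If both models fit, the triangle inequality for the subcube $u\cap v$ gives (11). ∎

### C.5 Auxiliary lemmas

**Lemma C.4 (Tail of the condition number).** *Under the prior, for every factorization $z$, entry $(j,u,y)$ and $\lambda>0$,*

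$$\mathbb P(\Lambda_{j,u,y}>\lambda\mid z)\le CH^3N\iota/\lambda.$$

*Proof.* We drop the subscripts and write $q=p_j(y\mid u)$. Condition on $z$, on all other rows, and on the relative proportions of the other entries of this row. Then $q$ has the $\mathrm{Beta}(1,N_j-1)$ law. The variable $t=\arcsin\sqrt q$ lies in $[0,2]$ and has density at most $N$.

For real $t$, let $f_\sigma(t)$ be the value of $\sigma$ when $q=\sin^2t$. This is a trigonometric polynomial of degree at most $2H$. The row is not used before the first visit to $u$. Consequently, neither $\omega(\sigma)$ nor the contribution to $f_\sigma$ of the trajectories that avoid $u$ depends on $t$. The other trajectories contribute between $0$ and $H\omega(\sigma)$.

Bernstein's inequality states that $\lVert f'\rVert_\infty\le n\lVert f\rVert_\infty$ for a trigonometric polynomial of degree $n$. Applying it twice gives

$$|f_\sigma'|,\ |f_\sigma''|\le4H^3\omega(\sigma).$$

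Differentiating the probability of each trajectory shows that $\mathrm dV(\sigma)/\mathrm dq=g(\sigma)/(q(1-q))$. Hence $g(\sigma)=\frac12\sqrt{q(1-q)}\,f'_\sigma(t)$.

For $0\le i\le\lceil\log_2K\rceil$, let $\Pi_i=\{\sigma:\omega(\sigma)\le2^{-i}\}$ and $A_i=4H^32^{-i}$. These classes do not depend on $t$.

Suppose that $\Lambda_{j,u,y}>\lambda$, and let $\pi$ and $\sigma$ violate (2). Let $i$ be the largest index for which both lie in $\Pi_i$. Then $2^{-i}\le2(\omega(\pi)+\omega(\sigma)+1/K)$, and so

$$\big(f'_\sigma(t)-f'_\pi(t)\big)^2>\frac{\lambda}{2H^3}A_i\big(f_\pi(t)-f_\sigma(t)\big).$$

The policy $\pi$ is optimal, so it is also optimal within $\Pi_i$. By Lemma C.6, for each $i$ the set of such $t$ has Lebesgue measure at most $288H^3/\lambda$. Sum over $i$ and multiply by the density bound $N$. ∎

**Lemma C.5 (Uniform rows).** *Let $p$ be uniform on the simplex $\Delta$ of distributions on $[n]$, where $m\le n\le N$. For every $q\in\Delta$ and $\epsilon>0$,*

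$$\mathbb P(\operatorname{Hel}(p,q)\le\epsilon)\le(4\epsilon)^{m-1},\qquad\mathbb E\big[(\min_yp_y)^{-1/2}\big]\le2N.$$

*Proof.* For the first claim we may assume $4\epsilon\le1$. If $\mathrm{TV}(p,q)\le\epsilon$, splitting $p-q$ into its positive and negative parts shows that $p-q\in\epsilon(\Delta-\Delta)$. Rogers and Shephard (1957) proved that a convex body $\mathcal C$ of dimension $k$ satisfies $\operatorname{vol}(\mathcal C-\mathcal C)\le\binom{2k}k\operatorname{vol}(\mathcal C)$. The probability is thus at most $(4\epsilon)^{n-1}\le(4\epsilon)^{m-1}$.

For the second claim, each entry has density at most $N$, so $\mathbb P(\min_yp_y<t)\le N^2t$. The expectation is at most $\int_0^\infty\min\{1,N^2/s^2\}\,\mathrm ds=2N$. ∎

**Lemma C.6 (Quadratic gap at a typical parameter).** *Let $\{f_\sigma\}$ be a finite family of twice continuously differentiable functions on $\mathbb R$ with $|f'_\sigma|,|f''_\sigma|\le A$, and let $\lambda>0$. Let $E$ be the set of $t\in[0,2]$ for which there are indices $\pi$ and $\sigma$ with*

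$$f_\pi(t)=\max_{\sigma'}f_{\sigma'}(t),\qquad\big(f'_\sigma(t)-f'_\pi(t)\big)^2>\lambda A\big(f_\pi(t)-f_\sigma(t)\big).$$

*Then $E$ has Lebesgue measure at most $144/\lambda$.*

*Proof.* We may assume $\lambda\ge4$. The functions $\Phi_\sigma(t)=f_\sigma(t)+At^2/2$ are convex, and so is their maximum $\Phi$. Let $\nu$ be the second derivative of $\Phi$, viewed as a measure and restricted to $[-1,3]$. Its mass is at most $6A$.

Take $t\in E$. Put $D=|f'_\sigma(t)-f'_\pi(t)|\in(0,2A]$ and $s=2D/(\lambda A)\le1$. The assumption reads $f_\pi(t)-f_\sigma(t)<sD/2$. If $f'_\sigma(t)>f'_\pi(t)$, convexity gives

$$\Phi(t+s)\ge\Phi_\sigma(t)+s\Phi'_\sigma(t)>\Phi(t)+s\Phi'_\pi(t)+sD/2.$$

Since $\Phi'_\pi(t)$ is a subgradient of $\Phi$ at $t$, this forces $\nu([t,t+s])>D/2$. If $f'_\sigma(t)<f'_\pi(t)$, the same argument applies to $[t-s,t]$. In both cases,

$$\frac{\nu([t-s,t+s])}{2s}>\frac{\lambda A}8.$$

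By the Hardy–Littlewood maximal inequality, the set of $t$ at which some such average exceeds a level $a$ has measure at most $3\nu(\mathbb R)/a$. Here this bound is at most $144/\lambda$. ∎

**Lemma C.7 (Separation by low-degree polynomials).** *Let $\ell\in\{1,2\}$ and $n\le6$. Given at most $2^{\ell+1}-2$ nonzero points of $\{0,1\}^n$, there is a polynomial of degree at most $\ell$ that vanishes at these points and equals $1$ at the origin. The sum of the absolute values of its coefficients can be taken to be at most $C$.*

*Proof.* We first show that a nonzero function $\varphi:\{0,1\}^n\to\mathbb R$ orthogonal to all polynomials of degree at most $\ell$ has at least $2^{\ell+1}$ points in its support. For $\ell=0$, this holds because its values sum to zero. For $\ell\ge1$, choose a coordinate $i$ on which two support points differ. The functions $t_i\varphi(t)$ and $(1-t_i)\varphi(t)$ are nonzero, have disjoint supports, and are orthogonal to all polynomials of degree at most $\ell-1$. The claim follows by induction.

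It follows that the evaluation functionals at the origin and at the given points are linearly independent on the polynomials of degree at most $\ell$. Any values can therefore be prescribed at these points. There are finitely many configurations, which gives the bound on the coefficients. ∎
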